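\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\begin{center}
{\Large\sc Large deviations and an exact consistency criterion for the recursive kernel estimator of the mode of a smooth multimodal density}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\vspace{0.8cm}

{\bf Abstract:}\ \parbox[t]{11cm}{\small
We study Tsybakov's recursive estimator of the mode when the density $f$ has several modes. The density is positive and infinitely differentiable, with generic critical points and tails of exponential type. The kernel is nonnegative, compactly supported and isotropic. The stepsize $\gamma_n$ and the bandwidth $h_n=n^{-a+o(1)}$, $0<a<1/(d+2)$, are regular sequences, and $p_n=\mathrm{const}\cdot h_n^{d+2}/\gamma_n$ grows faster than $\log\log n$. We prove that the estimator converges in probability to the global mode if and only if $\sum_n\gamma_ne^{-p_nH^*}=\infty$, where $H^*$ is the largest prominence of a secondary peak of $\log f$. When $p_n$ is of order $\log n$, we determine which modes can be selected and show that the limit points of the trajectory fill a cluster of $f$. Strictly inside the consistency region, the law of the estimator is asymptotically proportional to $f^{p_n-1}$ on every set of positive measure. This yields large and moderate deviations principles.}
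\end{center}

\vspace{0.5cm}
\noindent{\bf Key words and phrases:}\\
Recursive kernel estimation of the mode; Large and moderate deviations principles; Stochastic approximation; Simulated annealing

\newpage
\section{Introduction}

Consider independent observations $X_1,X_2,\ldots$ with a common density $f$ on $\R^d$, and let $m^*$ be the point at which $f$ is largest. Given a kernel $K$, a bandwidth $(h_n)$, a stepsize $(\gamma_n)$ and a starting point $\theta_0\in\R^d$, the recursive kernel estimator of $m^*$ is
\begin{equation}\label{algo}
\theta_n=\theta_{n-1}+\frac{\gamma_n}{h_n^{d+1}}\nabla K\left(\frac{\theta_{n-1}-X_n}{h_n}\right).
\end{equation}
It was introduced by Tsybakov (1990), who gave conditions under which it converges almost surely and attains the optimal rate. It stores a single point, and it is an on-line form of the mean shift algorithm. Its weakness is that it climbs the gradient and may stop on a secondary peak. Because its consistency was known only under strong conditions on $f$, Mokkadem, Pelletier and Thiam (2011) turned to a semirecursive estimator, which maximizes a recursive estimate of the whole density. Other recursive approaches are found in Devroye (1979) and Kamanchi et al.\ (2019).\\

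The increments in \eqref{algo} are multiples of the summands of the recursive kernel estimator of $\nabla f$. Mokkadem, Pelletier and Thiam (2006) found that the large deviations of that estimator have speed $\sum_ih_i^{d+2}$ and a \emph{quadratic} rate function, proportional to $t^2/(2\kappa f(x))$ with $\kappa=\int(\partial_1K)^2$. This suggests the following heuristic. For $\theta_n$ to run down a gradient line, the noise must equal $-2\nabla f$. Step $n$ then costs $2h_n^{d+2}|\nabla f|^2/(\kappa f)$ and lowers $\log f$ by $\gamma_n|\nabla f|^2/f$. The ratio of these two quantities,
\begin{equation}\label{pn}
p_n=\frac{2h_n^{d+2}}{\kappa\gamma_n},
\end{equation}
does not depend on the position. So \eqref{algo} should behave like simulated annealing on $\log f$ at temperature $1/p_n$, although no noise is added to it. We make this precise, and use it to decide exactly when \eqref{algo} is consistent.\\

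For annealing on a finite set, the exact cooling condition is due to Hajek (1988), and the states visited infinitely often were studied by Connors and Kumar (1989). Diffusions were treated by Chiang, Hwang and Sheu (1987), Holley, Kusuoka and Stroock (1989) and Miclo (1995). For stochastic approximation with added noise, see Kushner (1987), Gelfand and Mitter (1991) and Pelletier (1998). The idea that the noise of a gradient estimate can itself do the annealing appears, with sufficient conditions for finite difference schemes, in Maryak and Chin (2008) and in the preprint arXiv:2612.19924. For constant stepsizes, Azizian et al.\ (2024) describe the long-run law of stochastic gradient descent on the logarithmic scale, and Mori et al.\ (2022) note that a variance proportional to the objective leads to a logarithmic landscape. These results do not give a necessary and sufficient condition for \eqref{algo}. That chain moves by rare jumps and is not reversible, and the escape rates which matter can be smaller, by a power of $n$, than the error of its diffusion approximation.\\

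As usual, $(Z_n)$ satisfies a large deviations principle (LDP) with speed $\nu_n\to\infty$ and good rate function $I$ when $I$ has compact level sets and
\[
\liminf_n\nu_n^{-1}\log\PP[Z_n\in G]\ge-\inf_GI,\qquad
\limsup_n\nu_n^{-1}\log\PP[Z_n\in F]\le-\inf_FI
\]
for all open $G$ and closed $F$. An LDP for $(v_nZ_n)$ with $v_n\to\infty$ is a moderate deviations principle (MDP).

For a positive function $g$, set
\[
\Delta_g(x,y)=\inf_\Gamma\max_{z\in\Gamma}\log\frac{g(x)}{g(z)},\qquad \Delta_g(x,Y)=\inf_{y\in Y}\Delta_g(x,y),
\]
where $\Gamma$ runs over the paths from $x$ to $y$. A \emph{mode} is a local maximum point of $f$. Its \emph{prominence} is the descent in $\log f$ needed to reach higher ground:
\[
H(m)=\Delta_f\big(m,\{f>f(m)\}\big),\qquad H(m^*)=\infty.
\]
We write $H^*=\max_{m\ne m^*}H(m)$, with $H^*=0$ if there is only one mode.\\

All our results are proved for smooth positive densities with generic critical points and tails of exponential type, for nonnegative isotropic kernels, and for regular tunings with $h_n=n^{-a+o(1)}$, $0<a<1/(d+2)$, and $p_n/\log\log n\to\infty$. Section 2 gives the precise assumptions.

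The first result is that, for multimodal $f$, $\theta_n\to m^*$ in probability if and only if
\[
\sum_n\gamma_ne^{-p_nH^*}=\infty.
\]
When $p_n$ is of order $\log n$, the same series with $H(m)$ in place of $H^*$ decides whether the mode $m$ can be selected.

The second result concerns trajectories. When $p_n$ is of order $\log n$, the sequence $(\theta_n)$ almost surely does not converge. Its limit points fill a connected region around the selected mode, bounded by a level set of $f$, while its running average converges to that mode.

The third result holds strictly inside the consistency region. For every Borel set $A$ of positive measure,
\[
\PP[\theta_n\in A]\sim\int_Af^{p_n-1}\Big/\int_{\R^d}f^{p_n-1},
\]
and $(\theta_n)$ satisfies an LDP with speed $p_n$ and rate function $\log(f(m^*)/f)$.

\section{Assumptions and Results}

\subsection{Criterion for convergence to the global mode}

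We work under the following conditions.
\begin{description}
\item (H1) $K\ge0$ vanishes outside the unit ball, $\int K=1$, $\nabla K$ is Lipschitz on $\R^d$, and $\int\nabla K\nabla K^T=\kappa I_d$ for some $\kappa>0$.
\item (H2) i) $f$ is positive and $C^\infty$. Its critical points are nondegenerate and have distinct critical values.\\
ii) There are $\nu,c_0,C_0,R_0>0$ such that, for $|x|\ge R_0$ and $|y-x|\le1$,
\[
\langle x,\nabla f(y)\rangle\le-c_0|x|^\nu f(y)\qquad\mbox{and}\qquad f(x)\ge e^{-C_0|x|^\nu}.
\]
\item (H3) i) $\log h_n/\log n\to-a$ with $0<a<1/(d+2)$. The ratios $h_n/h_{n-1}$ and $\gamma_n/\gamma_{n-1}$ are $1+O(1/n)$, and $\sum_n\gamma_n=\infty$.\\
ii) $p_n/\log\log n\to\infty$ and, with $b=1-a(d+2)$, the following limit exists:
\[
D=\lim_{n\to\infty}\frac{b\log n}{p_n}\in[0,\infty].
\]
\item (H4) At most one mode has prominence exactly $D$.
\end{description}

\paragraph{Remark}
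The last condition of (H1) holds for every radial kernel. Finite Gaussian mixtures satisfy (H2)ii) with $\nu=2$. Under (H2), $f$ has finitely many critical points and $f(x)\le Ce^{-c|x|^\nu}$. Condition (H4) holds for every tuning if the prominences are distinct. The usual stepsize $\gamma_n=\gamma/n$ gives $D=0$. The starting point $\theta_0$ is arbitrary throughout.

\begin{theo}\label{crit}\textbf{(Consistency criterion)}\\
Let (H1)-(H4) hold, and let $f$ have at least two modes. Then $\theta_n\to m^*$ in probability if and only if $\sum_n\gamma_ne^{-p_nH^*}=\infty$.
\end{theo}

Call a mode $m$ a \emph{trap} if $\sum_n\gamma_ne^{-p_nH(m)}<\infty$. In particular $m^*$ is a trap. Let $\cN_n^m$ be the Gaussian law with mean $m$ and covariance matrix $-p_n^{-1}f(m)[\nabla^2f(m)]^{-1}$.

\begin{theo}\label{sel}\textbf{(The selected mode)}\\
Let (H1)-(H4) hold with $0<D<\infty$. There is a random mode $M$ such that $\theta_n\to M$ in probability, and $\PP[M=m]>0$ if and only if $m$ is a trap. Moreover, for each mode $m$,
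\begin{equation}\label{tv}
\sup_A\big|\PP[\theta_n\in A,\ M=m]-\PP[M=m]\,\cN_n^m(A)\big|\longrightarrow0.
\end{equation}
\end{theo}

\paragraph{Remark}
Take $h_n=n^{-a}$ and $\gamma_n=\gamma h_n^{d+2}/\log(n+1)$. Under the assumptions of Theorem \ref{crit}, the estimator is consistent if and only if
\[
\gamma\ge\frac{2H^*}{\kappa\,(1-a(d+2))},
\]
equality included. For any $\gamma>0$, the possible limits are the modes of prominence larger than $\kappa b\gamma/2$. The recursion thus thresholds modes by prominence, as is done explicitly in persistence-based clustering (Chazal et al.\ (2013)). The stepsize $\gamma_n=h_n^{d+2}/\sqrt{\log(n+1)}$ is consistent for every $f$ satisfying (H2).

\subsection{Almost sure behaviour of the estimator}

\begin{theo}\label{as}\textbf{(Limit points)}\\
Let (H1)-(H4) hold.
\begin{enumerate}
\item If $D=0$, then $\PP[\theta_n\to m]>0$ for every mode $m$.
\item If $0<D<\infty$, then almost surely $(\theta_n)$ is bounded and $n^{-1}\sum_{j\le n}\theta_j\to M$. Its set of limit points contains the component of $M$ in $\{f>e^{-D}f(M)\}$, and is contained in the component of $M$ in $\{f\ge e^{-D}f(M)\}$.
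\item If $D=\infty$, then $(\theta_n)$ is almost surely unbounded.
\end{enumerate}
\end{theo}

\paragraph{Remark}
In Part 2, the limit set equals the second component whenever $e^{-D}f(M)$ is not a critical value. For multimodal $f$, none of the tunings covered by the theorem makes $\theta_n$ strongly consistent. Its average is strongly consistent when $0<D<\infty$ and the series of Theorem \ref{crit} diverges.

\subsection{LDP and MDP for the estimator}

For $n$ large, let $\Pi_n$ be the probability measure with density proportional to $f^{p_n-1}$.

\begin{theo}\label{sharp}\textbf{(Exact deviation probabilities)}\\
Let (H1)-(H3) hold with $D>H^*$. There is $\delta>0$ such that, for every $\beta>0$, all $n\ge n_0(\beta)$ and all Borel sets $A$,
\[
\big|\PP[\theta_n\in A]-\Pi_n(A)\big|\le n^{-\delta}\,\Pi_n(A)+e^{-\beta p_n}.
\]
In particular, $\PP[\theta_n\in A]\sim\Pi_n(A)$ whenever $A$ has positive Lebesgue measure.
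\end{theo}

Laplace's method applied to $\Pi_n$ then gives the following.

\begin{cor}
Under the assumptions of Theorem \ref{sharp}, $(\theta_n)$ satisfies an LDP with speed $p_n$ and good rate function $x\mapsto\log(f(m^*)/f(x))$. If $v_n\to\infty$ and $v_n^2/p_n\to0$, then $(v_n(\theta_n-m^*))$ satisfies an LDP with speed $p_n/v_n^2$ and good rate function $x\mapsto-x^T\nabla^2f(m^*)x/(2f(m^*))$.
\end{cor}

\paragraph{Comment}
For multimodal $f$, consistency forces $D\ge H^*$, hence $p_n=O(\log n)$. By Theorems \ref{sel} and \ref{sharp}, the error is then of exact order $p_n^{-1/2}$. So, within our assumptions, a consistent tuning of \eqref{algo} cannot converge faster than $(\log n)^{-1/2}$. We do not treat anisotropic kernels, the endpoint $a=1/(d+2)$, or the LDP when $D\le H^*$.

\section{Proofs}

The letters $c,C$ denote positive constants independent of $n$, and estimates are meant for $n$ large. We write $B(x,r)$ for open balls, $\mathbb B=B(0,1)$, and
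\[
\ell_n=\gamma_nh_n^{-d-1}=\frac{2h_n}{\kappa p_n}.
\]
The sequence $(\theta_n)$ is a Markov chain with transition operators
\begin{equation}\label{P}
P_nu(x)=u(x)+h_n^d\int_{\mathbb B}\big[u(x+\ell_n\nabla K(z))-u(x)\big]f(x-h_nz)\,dz.
\end{equation}
Since $K\ge0$ has a Lipschitz gradient, $|\nabla K|^2\le CK$. Taylor's formula and an integration by parts therefore give
\begin{multline}\label{taylor}
\Big|P_nu(x)-u(x)-\gamma_n\int K(z)\langle\nabla u(x),\nabla f(x-h_nz)\rangle dz\Big|\\
\le\frac{C\gamma_n}{p_n}\sup_{B(x,C\ell_n)}\|\nabla^2u\|\int K(z)f(x-h_nz)\,dz.
\end{multline}
If $|y|<r_1:=\max K/2$, the function $K(z)-\langle y,z\rangle$ has an interior maximum on $\mathbb B$. Thus $\nabla K(\mathbb B)\supset B(0,r_1)$ and, because $\nabla K$ is Lipschitz,
\begin{equation}\label{onto}
\int_{\mathbb B}\varphi(\nabla K(z))\,dz\ge c\int_{B(0,r_1)}\varphi(y)\,dy\qquad\mbox{for all }\varphi\ge0.
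\end{equation}
As $f>0$, the support of $\theta_n$ contains $B(\theta_0,r_1\sum_{j\le n}\ell_j)$. Since $\sum_j\ell_j=\infty$,
\begin{equation}\label{reach}
\PP[\theta_n\in B(x,r)]>0\quad\mbox{for every ball and all large }n.
\end{equation}
When $D>0$, we have $p_n=O(\log n)$ and, for $0\le H<\infty$,
\begin{equation}\label{expo}
\gamma_ne^{-p_nH}=n^{-1+b(1-H/D)+o(1)}.
\end{equation}
For $0<H<D$, set
\[
k_H(n)=n-\lceil\gamma_n^{-1}e^{p_nH}\rceil.
\]
By \eqref{expo} and (H3), $\gamma_j\sim\gamma_n$, $h_j\sim h_n$ and $p_j-p_n\to0$, uniformly for $k_H(n)\le j\le n$.\\

Most of the work takes place on a compact space. A \emph{landscape} is a positive $C^\infty$ function $g$ on a flat torus $\T$. A \emph{$g$-chain} is a Markov chain $(\vartheta_n)$ on $\T$, started anywhere at a large enough time, whose operators $P_n^g$ are given by \eqref{P} with $g$ in place of $f$. Inequality \eqref{taylor} holds for $g$ too. We denote by $\Pi_n^g$ the probability density proportional to $g^{p_n-1}$, and also the corresponding measure.

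The theorems will be deduced from five propositions, in which (H1)-(H3) are assumed.

\begin{prop}\label{equi}\textbf{(Equilibrium)}
Let $m$ maximize the landscape $g$, and suppose that $\max_x\Delta_g(x,m)<H<D$. There is $\delta>0$, depending only on $a,d,H,D$, with the following property. For each $\beta>0$ and $n$ large, every $g$-chain started no later than $k_H(n)$ satisfies
\[
\big|\PP[\vartheta_n\in A]-\Pi_n^g(A)\big|\le n^{-\delta}\Pi_n^g(A)+n^{-\beta}\qquad\mbox{for all Borel sets }A.
\]
\end{prop}

\begin{prop}\label{recu}\textbf{(Recurrence)}
Let $D>0$, let $g$ be a landscape, and let $O\subset\T$ be open and nonempty. In each of the following cases, a $g$-chain almost surely visits every neighbourhood of $\overline O$ infinitely often.
\begin{enumerate}
\item $\Delta_g(x,O)<D$ for all $x$.
\item $D<\infty$, $\sum_n\gamma_ne^{-p_nD}=\infty$, and $\Delta_g(x,O)<D$ for all $x$ other than one nondegenerate local maximum point $m$. Moreover, there are a critical point $s$ and a polygonal path from $m$ to $O$ along which
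\begin{equation}\label{pass}
\log g(x)\ge\log g(m)-D+c|x-s|^2.
\end{equation}
\end{enumerate}
\end{prop}

\begin{prop}\label{tran}\textbf{(Transience)}
Let $0<D<\infty$. Let the landscape $g$ have a unique, nondegenerate maximum point $m$, with $\max_x\Delta_g(x,m)<D$. A $g$-chain almost surely has the following properties.
\begin{enumerate}
\item Its limit points lie in $\{g\ge e^{-D}g(m)\}$, and the Ces\`aro means of $|\vartheta_n-m|$ tend to $0$.
\item Suppose that $\sum_n\gamma_ne^{-p_nD}<\infty$. Let $s$ be a critical point and $F$ a smooth function such that $F(m)<0$ and, on $\T$,
\begin{equation}\label{gate}
\log g(x)\le\log g(m)-D+CF(x)^2-c|x-s|^2.
\end{equation}
Then its limit points lie in $\{F\le0\}$.
\end{enumerate}
\end{prop}

\begin{prop}\label{tail}\textbf{(Confinement)}
Let $0<H<D$ and $\beta>0$. There is $R$ such that, for $n$ large,
\[
\PP\Big[\max_{k_H(n)\le j\le n}|\theta_j|\ge R\Big]\le e^{-\beta p_n}.
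\]
\end{prop}

\begin{prop}\label{loc}\textbf{(Behaviour near a mode)}
Let $m$ be a mode.
\begin{enumerate}
\item If $D=0$, then $\PP[\theta_n\to m]>0$.
\item If $0<D<\infty$, there are $r_m>0$ and times $n(k)\ge k$ such that the total variation distance between $\cN^m_{n(k)}$ and the law of $\theta_{n(k)}$ given $\theta_k=x$ tends to $0$ as $k\to\infty$, uniformly in $x\in B(m,r_m)$.
\end{enumerate}
\end{prop}

Propositions \ref{equi} and \ref{recu} rest on three lemmas, in which $g$ is a landscape and $D>0$. The first one replaces reversibility. We write $P_n^*$ for the action of $P_n^g$ on densities.

\begin{lemma}\label{inv}\textbf{(Almost invariant densities)}
There are probability densities $\pi_n$ on $\T$ such that, uniformly on $\T$,
\[
\pi_n=\big(1+O(h_np_n^C)\big)\Pi_n^g,\qquad P_n^*\pi_n=\big(1+O(n^{-2})\big)\pi_n,
\]
and $\pi_{n-1}=(1+e_n)\pi_n$ with $\|e_n\|_\infty\le Cp_n^C/n$.
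\end{lemma}

Norms $\|\cdot\|_q$ and variances at time $n$ refer to $\pi_n$. Set $y^{\langle t\rangle}=\operatorname{sgn}(y)|y|^t$ and
\begin{gather*}
Q_nv=\frac{P_n^*(v\pi_n)}{\pi_n},\qquad \cE_n(u)=\frac1{p_n}\int|\nabla u|^2\pi_n,\\
\cD_n(w)=h_n^d\int_\T\int_{\mathbb B}\big[w(x-\ell_n\nabla K(z))-w(x)\big]^2dz\,\pi_n(x)\,dx.
\end{gather*}
Fix a smooth probability density $\varphi$ supported in $B(0,r_1)$, and let $\tilde w(x)=\int w(x-\ell_ny)\varphi(y)dy$.

\begin{lemma}\label{diss}\textbf{(Dissipation)}
For $q>1$ and bounded measurable $v,w$,
\begin{gather}
\|Q_nv\|_q^q\le(1+C_qn^{-2})\|v\|_q^q-c_q\cD_n(v^{\langle q/2\rangle}),\label{d1}\\
\cE_n(\tilde w)+\|w-\tilde w\|_2^2\le C\gamma_n^{-1}\cD_n(w).\label{d2}
\end{gather}
\end{lemma}

\begin{lemma}\label{poin}\textbf{(Poincar\'e inequalities)}
Let $S\subset\T$ be compact and $H>0$. The following hold for $n$ large and all $u\in C^1(\T)$.
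\begin{enumerate}
\item If $\Delta_g(\cdot,y)<H$ on $S$ for some $y$, then $\inf_{t\in\R}\int_S(u-t)^2\pi_n\le e^{p_nH}\cE_n(u)$.
\item If $O$ is open, $\Delta_g(\cdot,O)<H$ on $S$, and $u=0$ on $O$, then $\int_Su^2\pi_n\le e^{p_nH}\cE_n(u)$.
\end{enumerate}
\end{lemma}

Section 3.1 derives the theorems from the propositions. Sections 3.2 and 3.3 contain the proofs of the lemmas, and Sections 3.4 to 3.8 those of the propositions.

\subsection{Proof of Theorems \ref{crit} to \ref{sharp}}

\subsubsection*{Level sets}
Suppose that $0<\Delta_f(x,Y)<\infty$. The component of $x$ in $\{f>f(x)e^{-\Delta_f(x,Y)}\}$ does not meet $Y$. Its highest point is therefore a mode $m'\notin Y$, and
\begin{equation}\label{top}
f(m')\ge f(x),\qquad H(m')\ge\Delta_f(x,Y)+\log\frac{f(m')}{f(x)}.
\end{equation}
In particular $\Delta_f(x,m^*)\le H^*$ for every $x$.

Now let $m\ne m^*$ be a mode, $t=e^{-H(m)}f(m)$, and $\cC$ the component of $m$ in $\{f>t\}$. The highest point of $\cC$ is $m$, whereas the component of $m$ in $\{f\ge t\}$ contains a higher mode. By the Morse lemma, two components of $\{f>t\}$ can touch only at a critical point whose Hessian has exactly one positive eigenvalue. By (H2)i), there is then exactly one critical point $s$ at level $t$. It joins $\cC$ to a component $\cC'$ containing a mode higher than $m$, and no other contact between components occurs. We call $s$ the \emph{pass} of $m$.

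\subsubsection*{Flattening}
Let $t,\eta>0$, and let $\cC$ be a component of $\{f>t\}$ with highest point $m$. Take a smooth $\chi$ with $0\le\chi'\le1$, $\chi(u)=u$ for $|u|\le\eta$, and $\chi'(u)=0$ for $|u|\ge2\eta$. Define
\[
g=f\ \mbox{ on }\cC,\qquad g=t\exp\chi(\log(f/t))\ \mbox{ off }\cC.
\]
This function is smooth, equals $f$ near $\overline\cC$, and is constant outside a ball. We regard it as a landscape on a large torus. We always take $\eta$ so small that $m$ is its only maximum point. By Laplace's method, $\Pi_n^g-\cN_n^m\to0$ in total variation.

Since $te^{-2\eta}\le g\le te^{2\eta}$ off $\cC$,
\begin{equation}\label{flat}
\Delta_g(x,y)\le4\eta\ \mbox{ if }x\notin\cC,\qquad\Delta_g(x,y)\le\Delta_f(x,y)\ \mbox{ if }x,y\in\cC.
\end{equation}
For $x\in\cC$ we have $\Delta_f(x,m)<\log(f(x)/t)$. The construction leading to \eqref{top}, with $Y=\{m\}$, then gives
\begin{equation}\label{sub}
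\max_x\Delta_g(x,m)\le\max\big\{4\eta,\ \log(f(m')/t):m'\ne m\mbox{ a mode in }\cC\big\}.
\end{equation}
For $R\ge R_0$, a \emph{flattening of radius $R$} is one for which $\cC\supset\overline B(0,R+1)$. Then $\cC$ contains all critical points, so $\cC=\{f>t\}$ and $g\le t$ off $\cC$.

Finally, \eqref{P} only involves $f$ on $B(x,h_n)$. Hence, if $f=g$ near a compact set $W$, then from any large time on we can couple $(\theta_n)$ with a $g$-chain so that the two agree as long as they stay in $W$.

\subsubsection*{Proof of Theorem \ref{sharp}}
Fix $H\in(H^*,D)$ and $\beta>0$. Take $R\ge R_0$ as in Proposition \ref{tail} for the exponent $2\beta$, and so large that $f\le e^{-3\beta}f(m^*)$ off $B(0,R)$. Let $g$ be a flattening of radius $R$ with $4\eta<H$. By \eqref{flat}, Proposition \ref{equi} applies to $g$.

The $g$-chain coupled with $(\theta_n)$ from time $k_H(n)$ differs from it at time $n$ with probability at most $e^{-2\beta p_n}$. The measures $\Pi_n$ and $\Pi_n^g$ are proportional on $B(0,R)$, and each gives mass at most $e^{-2\beta p_n}$ to its complement. Since $p_n=O(\log n)$, Proposition \ref{equi} with a large enough exponent gives the inequality. If $A$ has positive measure, then $\Pi_n(A)\ge e^{-Cp_n}$, which gives the last assertion. $\square$

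\subsubsection*{Proof of Theorem \ref{sel} and of Part 2 of Theorem \ref{as}}
By \eqref{expo}, traps have $H(m)\ge D$ and the other modes have $H(m)\le D$.

\emph{Step 1: a landscape for each trap.} Let $m$ be a trap. If $H(m)=D$, set $t=e^{-D}f(m)$. If $H(m)>D$, choose $t$ strictly between $e^{-H(m)}f(m)$ and $e^{-D}f(m)$, so close to the latter that $f(m')<te^D$ for all modes $m'$ lower than $m$. Let $\cC$ be the component of $m$ in $\{f>t\}$, and $g$ its flattening with $\eta$ small. By \eqref{sub}, $\max_x\Delta_g(x,m)<D$.

We claim that the limit points of a $g$-chain lie in $\overline\cC\cap\{f\ge e^{-D}f(m)\}$. If $H(m)>D$, this is Part 1 of Proposition \ref{tran}, once $te^{2\eta}<e^{-D}f(m)$.

If $H(m)=D$, let $s$ be the pass of $m$. Let $y_1$ be the coordinate of $x-s$ along the eigenvector with positive eigenvalue, oriented towards $\cC'$. After removal of a small ball around $s$, the sets $\overline\cC$ and $\{g\ge t\}\setminus\overline\cC$ are disjoint and compact. A partition of unity thus gives a smooth $F$ which equals $y_1$ near $s$, is negative on $\overline\cC\setminus\{s\}$, and is positive on $\{g\ge t\}\setminus\overline\cC$. Inequality \eqref{gate} holds near $s$ by Taylor's formula. It holds elsewhere by compactness, since $g<t$ on $\{F=0\}\setminus\{s\}$. The two parts of Proposition \ref{tran} now give the claim.

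Next, let $x$ belong to the component of $m$ in $\{f>e^{-D}f(m)\}$. For all $y$,
\[
\Delta_g(y,x)\le\max\{\Delta_g(y,m),\Delta_g(m,x)\}<D.
\]
Applying Part 1 of Proposition \ref{recu} to countably many balls, we see that almost surely all such $x$ are limit points. The limit set is also connected, because the steps tend to $0$. So a $g$-chain has all the properties stated in Part 2 of Theorem \ref{as}, with $m$ in place of $M$.

\emph{Step 2: capture.} Let $W$ be a compact neighbourhood of $\overline\cC$ near which $f=g$. Set
\[
E_{m,k}=\{\theta_j\in W\mbox{ for all }j\ge k\},\qquad E_m=\bigcup_kE_{m,k}.
\]
By the coupling, the properties obtained in Step 1 hold for $(\theta_n)$ almost surely on $E_m$.

The function $G_n(x)=\PP[E_{m,n}\mid\theta_n=x]$, $x\in W$, is the same for $f$ and for $g$; put $G_n=0$ off $W$. A $g$-chain eventually stays in $W$, so $\EE G_n(\vartheta_n)\to1$. By Proposition \ref{equi}, $\int G_n\,d\cN_n^m\to1$. Proposition \ref{loc} then gives
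\[
\inf_{x\in B(m,r_m)}\PP[E_m\mid\theta_k=x]\longrightarrow1.
\]
By \eqref{reach}, $\PP[E_m]>0$. By L\'evy's zero-one law, $E_m$ occurs almost surely on the event that $B(m,r_m)$ is visited infinitely often.

Given $\varepsilon>0$, choose $k$ and an event $E'\in\sigma(X_1,\ldots,X_k)$ which differs from each of $E_m$ and $E_{m,k}$ by probability at most $\varepsilon$. Apply Proposition \ref{equi}, conditionally on $X_1,\ldots,X_k$, to the $g$-chain coupled from time $k$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives \eqref{tv} with $E_m$ in place of $\{M=m\}$. In particular $\theta_n\to m$ in probability on $E_m$, so the events $E_m$ are almost surely disjoint.

\emph{Step 3: some trap is visited infinitely often.} Since $p_n$ is of order $\log n$, Proposition \ref{tail} and the Borel-Cantelli lemma show that $(\theta_n)$ is almost surely bounded. It thus suffices to treat a $g$-chain, where $g$ is now a flattening of arbitrary radius $R\ge R_0$ with $4\eta<D$. Let $O$ be the union of the balls $B(m,r_m/2)$ over the traps.

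Apply \eqref{top} with $Y$ the set of traps, and use \eqref{flat}. We get $\Delta_g(x,O)<D$, unless $x$ is a mode of prominence $D$ which is not a trap. If there is no such mode, Part 1 of Proposition \ref{recu} applies.

Otherwise, by (H4), there is exactly one such mode $m$, and $\sum_n\gamma_ne^{-p_nD}=\infty$. The highest point of the component $\cC'$ beyond its pass $s$ has prominence larger than $D$, so it is a trap. Join $m$ to it by a polygonal path in $\cC\cup\{s\}\cup\cC'$ which crosses $s$ along the eigenvector with positive eigenvalue. This path satisfies \eqref{pass}, and Part 2 of Proposition \ref{recu} applies.

In both cases, the ball $B(m,r_m)$ of some trap is visited infinitely often. By Step 2, almost surely exactly one of the events $E_m$ occurs. We set $M=m$ on $E_m$. $\square$

\subsubsection*{End of the proofs of Theorems \ref{as} and \ref{crit}}
Part 1 of Theorem \ref{as} is contained in Proposition \ref{loc}. If $D=\infty$, Part 1 of Proposition \ref{recu} shows that a $g$-chain visits every nonempty open set infinitely often. By the coupling, $(\theta_n)$ cannot remain in a ball. This is Part 3.

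For Theorem \ref{crit} there are three cases. If $D=0$, the series converges, and Part 1 of Theorem \ref{as} excludes consistency. If $D=\infty$, the series diverges, and Theorem \ref{sharp} gives consistency. If $0<D<\infty$, the series diverges exactly when $m^*$ is the only trap, and Theorem \ref{sel} concludes. $\square$

\subsection{Proof of Lemma \ref{inv}}

We expand the invariant density in powers of $h$, as in the backward error analysis of Debussche and Faou (2012). Here the limiting operator may have a spectral gap which is exponentially small in $p$. The point is that the coefficients nevertheless grow only polynomially in $p$.

Call a family $(w_p)_{p\ge p_0}$ of smooth functions or vector fields \emph{tame} if, for each $r$, there is $C$ such that
\[
\|w_p\|_{C^r}\le Cp^C,\qquad\|w_p-w_{p'}\|_{C^r}\le Cp^C|p-p'|\quad\mbox{for }|p-p'|\le1.
\]

\emph{Step 1: if $(v_p)$ is tame, so is the solution $w_p$, with zero Lebesgue mean, of}
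\begin{equation}\label{hodge}
\dv(g^p\nabla w)=\dv(g^pv).
\end{equation}
The argument imitates the fact that a battery in a resistor network creates no potential difference larger than its own voltage. Take a smooth partition of unity $(\zeta_i)$ subordinate to $O(p^d)$ balls $B_i$ of radius $1/p$. Let $w_i$ solve \eqref{hodge} with $\zeta_iv$ in place of $v$. Testing the equation against $w_i$ gives
\[
\int g^p|\nabla w_i|^2\le\int g^p|\zeta_iv|^2.
\]
On the doubled ball $2B_i$, the weight $g^p$ varies by a bounded factor. Hence the mean of $|\nabla w_i|^2$ over $2B_i$ is at most $C\|v\|_\infty^2$. The Poincar\'e inequality on $2B_i$ and the local boundedness estimate for uniformly elliptic equations (Gilbarg and Trudinger (2001), Theorem 8.17) give
\[
\operatorname{osc}_{B_i}w_i\le Cp^{-1}\|v\|_\infty.
\]
Outside $B_i$, the function $w_i$ solves the homogeneous equation. By the maximum principle, the same bound holds for its oscillation over all of $\T$. Summing over $i$ yields
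\[
\|w\|_\infty\le Cp^{d-1}\|v\|_\infty.
\]
Equation \eqref{hodge} also reads $\Delta w+p\langle\nabla\log g,\nabla w\rangle=\dv v+p\langle\nabla\log g,v\rangle$, with $\Delta$ the Laplacian. After a dilation by $p$, its coefficients are bounded in every $C^r$. Interior Schauder estimates therefore give $\|w\|_{C^r}\le Cp^C\|v\|_{C^{r+1}}$. Finally, $w_p-w_{p'}$ solves \eqref{hodge} with the field
\[
v_p-g^{p'-p}v_{p'}+(g^{p'-p}-1)\nabla w_{p'},
\]
so the same estimate gives the Lipschitz bound in $p$.

\emph{Step 2: the expansion.} Drop the index $n$ and put $\xi=\xi(z)=2h\nabla K(z)/(\kappa p)$. By \eqref{P},
\begin{equation}\label{adj}
P^*\mu(x)-\mu(x)=h^d\int_{\mathbb B}\big[\mu(x-\xi)g(x-\xi-hz)-\mu(x)g(x-hz)\big]dz.
\end{equation}
For $\mu=g^{p-1}w$ with $w$ smooth, the right-hand side equals $-\gamma\dv(g^pJ^h[w])$, where
\[
J^h[w](x)=\frac{g(x)^{-p}}h\int_{\mathbb B}\int_0^1\nabla K(z)\,\mu(x-t\xi)\,g(x-t\xi-hz)\,dt\,dz.
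\]
The double integral vanishes at $h=0$. Taylor's formula in $h$, at fixed $p$, gives
\[
J^h[w]=\sum_{j<N}h^jJ_j[w]+h^NR_N[w].
\]
The $J_j$ are linear differential operators whose coefficients are smooth in $x$ and polynomial in $p$ and $1/p$. Since $g^p$ varies by a bounded factor over distances $|\xi|=O(1/p)$, we have $\|R_N[w]\|_{C^1}\le Cp^C\|w\|_{C^{N+2}}$. The identities $\int\nabla K\,z^T=-I_d$ and $\int\nabla K\nabla K^T=\kappa I_d$ give
\[
J_0[w]=g^{-p}\Big(\mu\nabla g-\frac1p\nabla(\mu g)\Big)=-\frac1p\nabla w.
\]
Set $w_0=1$, and let $w_k$ solve \eqref{hodge} with $v=p\sum_{j=1}^kJ_j[w_{k-j}]$. By Step 1, all the $w_k$ are tame. For $w=\sum_{k<N}h^kw_k$, the terms of order less than $N$ cancel, so that
\[
|P^*\mu-\mu|\le C\gamma h^Np^Cg^{p-1},\qquad w=1+O(hp^C).
\]
Take $N>2/a$ and $(p,h)=(p_n,h_n)$, and let $\pi_n$ be $\mu$ normalized. This gives the first two assertions. The third follows from tameness, because $p_n-p_{n-1}=O(p_n/n)$ and $h_n-h_{n-1}=O(h_n/n)$. $\square$

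\subsection{Proof of Lemmas \ref{diss} and \ref{poin}}

\subsubsection*{Proof of Lemma \ref{diss}}
By \eqref{adj} and Lemma \ref{inv},
\[
Q_nv(x)=(1-\sigma(x))v(x)+\int_{\mathbb B}k(x,z)\,v(x-\xi(z))\,dz,
\]
with $\sigma=O(h_n^d)$, $k\ge ch_n^d$ and $Q_n1=1+O(n^{-2})$. For real $y,y'$,
\[
|y|^q-|y'|^q-qy'^{\langle q-1\rangle}(y-y')\ge c_q\big(y^{\langle q/2\rangle}-y'^{\langle q/2\rangle}\big)^2,
\]
both sides being comparable to $(|y|+|y'|)^{q-2}(y-y')^2$. Hence every bounded random variable $Y$ satisfies
\[
\EE|Y|^q-|\EE Y|^q\ge c_q\Var(Y^{\langle q/2\rangle}).
\]
Apply this to the Markov kernel $Q_n/Q_n1$. It stays at $x$ with probability at least $1/2$, so the variance is at least half the mean square increment. With $w=v^{\langle q/2\rangle}$, we get
\[
|Q_nv(x)|^q\le(1+C_qn^{-2})Q_n|v|^q(x)-c_qh_n^d\int_{\mathbb B}[w(x-\xi(z))-w(x)]^2dz.
\]
Integrating against $\pi_n$ gives \eqref{d1}, since $P_n^*$ preserves mass.

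Next, $\ell_n\nabla\tilde w(x)=\int[w(x-\ell_ny)-w(x)]\nabla\varphi(y)dy$. By the Cauchy-Schwarz inequality and \eqref{onto},
\[
|\tilde w(x)-w(x)|^2+\ell_n^2|\nabla\tilde w(x)|^2\le C\int_{\mathbb B}[w(x-\xi(z))-w(x)]^2dz.
\]
As $h_n^d\ell_n^2=2\gamma_n/(\kappa p_n)$ and $h_n^d\ge\gamma_n$, this yields \eqref{d2}. $\square$

\subsubsection*{Proof of Lemma \ref{poin}}
This is the path argument of Holley, Kusuoka and Stroock (1989). Suppose $\Delta_g(x,y)<H$. There are $H'<H$, a ball $V$ centred at $x$, and a connected finite union of balls $\Omega$ containing $V$ and $y$, such that $\sup_Vg\le e^{H'}\inf_\Omega g$. Let $u_{V'}$ be the Lebesgue mean of $u$ on a fixed ball $V'\subset\Omega$. The unweighted Poincar\'e inequality on $\Omega$ gives
\[
\int_V(u-u_{V'})^2\pi_n\le Cp_ne^{p_nH'}\cE_n(u).
\]
Cover $S$ by finitely many such balls $V$. In Part 1, use one ball $V'$ around $y$ contained in all the sets $\Omega$. In Part 2, take each $V'$ inside $O$. $\square$

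\subsection{Proof of Proposition \ref{equi}}

By \eqref{onto}, $P_j^g(x,\cdot)$ dominates $ch_j^d$ times the uniform law on $B(x,r_1\ell_j)$. A $g$-chain can thus be built with independent coins: at time $j$, with probability $ch_j^d$, it makes a \emph{uniform step} in that ball. Given that the first such step after a fixed time occurs at time $j$, the variable $\vartheta_j$ has a density bounded by $C\ell_j^{-d}$, and the process continues as a $g$-chain.

By the Markov property, we may start at time $k_H(n)$. The first half of $[k_H(n),n]$ contains a uniform step except with probability $\exp(-ch_n^d/\gamma_n)\le\exp(-n^a)$. It therefore suffices to treat a chain started in that half with a density at most $n^C$ times $\pi_j$. We use the $L^q$ method of Holley and Stroock (1988).

Choose $H'$ with $\max_x\Delta_g(x,m)<H'<H$, and put $\lambda_j=\gamma_je^{-p_jH'}$. Choose $\delta>0$ with $2\delta<a$ and $4\delta<b(1-H/D)$. Then $\lambda_j\ge j^{-1+4\delta}$ and $\|e_j\|_\infty\le j^{-1+\delta}$. Lemma \ref{poin} and \eqref{d2} give
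\[
\cD_j(w)\ge c\lambda_j\Var(w).
\]
Let $q\ge2$ and $\int v\pi_j=0$. Since $|y^{\langle q/2\rangle}-y'^{\langle q/2\rangle}|^2\ge c|y-y'|^q$, Jensen's inequality gives $\Var(v^{\langle q/2\rangle})\ge c\|v\|_q^q$. By \eqref{d1},
\[
\|Q_jv\|_q\le(1-c\lambda_j)\|v\|_q.
\]
Write the density of $\vartheta_j$ as $(1+v_j)\pi_j$. Then
\[
v_j=Q_j\big[(1+e_j)v_{j-1}+e_j\big]+Q_j1-1,
\]
and the function in brackets has zero mean under $\pi_j$. Consequently, each norm being taken at its own time,
\[
\|v_j\|_q\le(1-c\lambda_j)\|v_{j-1}\|_q+Cj^{-3\delta}\lambda_j.
\]
Over the second half of the interval, $\sum_j\lambda_j\ge ce^{p_n(H-H')}$. This is much larger than $\log n$, since $p_n/\log\log n\to\infty$. Thus $\|v_n\|_q\le Cn^{-3\delta}$. If $q\ge\beta/\delta$, H\"older's inequality gives
\[
\Big|\int_Av_n\pi_n\Big|\le Cn^{-3\delta}\pi_n(A)^{1-1/q}\le Cn^{-2\delta}\big(\pi_n(A)+n^{-\beta}\big).
\]
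It remains to use $\pi_n=(1+O(n^{-2\delta}))\Pi_n^g$. $\square$

\subsection{Proof of Proposition \ref{recu}}

Let $O_1$ be an open neighbourhood of $\overline O$. Uniform steps occur infinitely often, since $\sum_nh_n^d=\infty$. So it suffices to show that a chain started at a large time, with a bounded density, hits $O_1$ almost surely.

Kill the chain on $O_1$, and write the density of the surviving mass at time $n$ as $\rho_n\pi_n$. For $q\in(1,2]$, set
\[
v_n=(1+e_n)\rho_{n-1},\qquad w_n=v_n^{q/2},\qquad N_n=\int\rho_n^q\pi_n.
\]
Then $0\le\rho_n\le Q_nv_n$, the function $\tilde w_n$ vanishes on $O$, and \eqref{d1} gives
\begin{equation}\label{N}
N_n\le(1+Cn^{-2})\|w_n\|_2^2-c_q\cD_n(w_n),\qquad N_{n-1}=\int w_n^2(1+e_n)^{1-q}\pi_n.
\end{equation}

\subsubsection*{First case}
Take $q=2$. By continuity, $\Delta_g(\cdot,O)<H$ for some $H<D$. Lemma \ref{poin} and \eqref{d2} give $\cD_n(w_n)\ge c\gamma_ne^{-p_nH}\|w_n\|_2^2$. By \eqref{expo}, this coefficient dominates $\|e_n\|_\infty$ and has a divergent sum. Hence $N_n\to0$. The survival probability is at most $N_n^{1/2}$.

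\subsubsection*{Second case}
Now the escape rate may be much smaller than $\|e_n\|_\infty$, and $e_n$ has to be centred. Let $U$ be a small ball around $m$, on whose closure $g$ is maximal only at $m$ and $\Delta_g(\cdot,m)<D$. \emph{For the rest of this proof, multiply $\pi_n$ by a constant so that $\pi_n(U)=1$.} Lemmas \ref{diss} and \ref{poin}, the bound on $e_n$, and \eqref{N} are unaffected. In addition,
\[
\int_Ue_n\pi_n=0,\qquad\pi_n\asymp p_n^{d/2}\big(g/g(m)\big)^{p_n},\qquad\pi_n(\T)\le n^{C_1}.
\]
Write $\bar w=\int_Uw\pi_n$. Apply Part 1 of Lemma \ref{poin} to $\overline U$ and Part 2 to $\T\setminus U$. We obtain $H<D$ such that
\begin{equation}\label{fast0}
\|u-\bar u\one_U\|_2^2\le2e^{p_nH}\cE_n(u)\qquad\mbox{if }u=0\mbox{ on }O.
\end{equation}
By \eqref{d2} and \eqref{expo}, there is thus $\delta>0$, independent of $q$, such that
\begin{equation}\label{fast}
\|w_n-\bar w_n\one_U\|_2^2\le n^{1-\delta}\cD_n(w_n).
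\end{equation}

We next bound $\bar u$ by a capacity estimate of Eyring-Kramers type; compare Bovier et al.\ (2004). Put $p=p_n$ and $r=p^{-1/2}$. Let $\Omega$ be the $r$-neighbourhood of the path, and $u_0$ the Lebesgue mean of $u$ on $B(m,r)$. Sliding this ball along the path into $O$ gives
\[
|u_0|\le Cr^{1-d}\int_\Omega|\nabla u|\,dx,\qquad\mbox{hence}\qquad u_0^2\le Cp^d\,\cE_n(u)\int_\Omega\frac{dx}{\pi_n(x)}.
\]
Since $\nabla g(s)=0$, inequality \eqref{pass} extends to $\Omega$, with a smaller $c$ and an additional term $-C/p$. Therefore $\int_\Omega\pi_n^{-1}\le Cp^{-d}e^{pD}$, and $u_0^2\le Ce^{pD}\cE_n(u)$. Also, $\pi_n\ge cr^{-d}$ on $B(m,r)$, so $(u_0-\bar u)^2\le C\|u-\bar u\one_U\|_2^2$. With \eqref{fast0} and \eqref{d2}, this yields
\begin{equation}\label{slow}
\gamma_ne^{-p_nD}\|w_n\|_2^2\le C\cD_n(w_n).
\end{equation}

By convexity, $(1+e_n)^{1-q}\ge1-(q-1)e_n$. So \eqref{N} gives
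\[
\|w_n\|_2^2\le N_{n-1}+\Big|\int w_n^2e_n\pi_n\Big|.
\]
The centring of $e_n$ and \eqref{fast} show that
\begin{align*}
\Big|\int w_n^2e_n\pi_n\Big|&=\Big|\int(w_n^2-\bar w_n^2\one_U)e_n\pi_n\Big|
\le2\|e_n\|_\infty\|w_n\|_2\,\|w_n-\bar w_n\one_U\|_2\\
&\le\frac{c_q}4\cD_n(w_n)+Cn^{-1-\delta/2}\|w_n\|_2^2.
\end{align*}
As $\|w_n\|_2^2\sim N_{n-1}$, we conclude that
\[
N_n\le(1+Cn^{-1-\delta/2})N_{n-1}-\frac{c_q}2\cD_n(w_n).
\]
Hence $(N_n)$ converges and $\sum_n\cD_n(w_n)<\infty$. By \eqref{slow} and the divergence of $\sum_n\gamma_ne^{-p_nD}$, the limit of $(N_n)$ is $0$.

This controls the mass in $U$. For the mass outside $U$, choose $q$ so close to $1$ that $C_1(q-1)<\delta$. By H\"older's inequality and \eqref{fast}, the survival probability at time $n-1$ is
\[
\int v_n\pi_n\le\|w_n\|_2^{2/q}+\big(n^{1-\delta}\cD_n(w_n)\big)^{1/q}n^{C_1(1-1/q)}.
\]
We have $\cD_n(w_n)\le1/n$ for infinitely many $n$, and along these the right-hand side tends to $0$. The survival probability is nonincreasing, so it tends to $0$. $\square$

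\subsection{Proof of Proposition \ref{tran}}

By Proposition \ref{equi}, $\EE\psi(\vartheta_n)\le2\int\psi\,\Pi_n^g+n^{-2}$ whenever $0\le\psi\le1$. For each $\varepsilon>0$, the probability $\PP[|\vartheta_n-m|>\varepsilon]$ is thus bounded by a negative power of $n$. So $\sum_nn^{-1}\one_{\{|\vartheta_n-m|>\varepsilon\}}$ is almost surely finite, and Kronecker's lemma gives the Ces\`aro convergence.

Now let $\phi_n:\T\to[0,1]$ vanish on a fixed neighbourhood of $m$, and suppose that
\begin{equation}\label{quasi}
\sum_n\int|P_n^g\phi_n-\phi_{n-1}|\,\Pi_{n-1}^g<\infty.
\end{equation}
Then $\phi_n(\vartheta_n)$ is the sum of an $L^1$-bounded martingale and an absolutely convergent series. It converges almost surely, and its limit is $0$ because $\vartheta_n\to m$ in probability.

For Part 1, take $\phi_n=\phi$ smooth and vanishing near $\{g\ge e^{-D}g(m)\}$. By \eqref{taylor}, the terms of \eqref{quasi} are at most $C\gamma_ne^{-p_n(D+\varepsilon)}$ for some $\varepsilon>0$. They are summable by \eqref{expo}. Countably many such $\phi$ give the result.

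For Part 2, take $\phi_n=\zeta(\sqrt{p_n}F)$, where $\zeta$ is smooth and increases from $0$ on $(-\infty,-1]$ to $1$ on $[1,\infty)$. We have $|\nabla g(x)|\le C|x-s|$ and $|\phi_n-\phi_{n-1}|\le C/n\le\gamma_n$. So \eqref{taylor} gives
\[
|P_n^g\phi_n-\phi_{n-1}|(x)\le C\gamma_n\big(1+\sqrt{p_n}|x-s|\big)\one_{\{F(x)^2\le4/p_n\}}.
\]
On the set $\{F^2\le4/p_n\}$, inequality \eqref{gate} shows that
\[
\Pi_{n-1}^g(x)\le Cp_n^{d/2}e^{-p_nD}e^{-cp_n|x-s|^2}.
\]
The terms of \eqref{quasi} are therefore at most $C\gamma_ne^{-p_nD}$, and $\phi_n(\vartheta_n)\to0$ almost surely. This excludes limit points at which $F>0$. $\square$

\subsection{Proof of Proposition \ref{tail}}

Let $\omega$ be smooth, equal to $|x|^\nu$ for $|x|\ge1$, and with values in $[0,1]$ on $\mathbb B$. Set $V_q=e^{q\omega}$. There are constants $c_1,C_2>0$ and $C_1,R_1\ge1$ such that
\begin{equation}\label{drift}
P_jV_q(x)\le\big(1-\gamma_jqe^{-C_1\omega(x)}\big)V_q(x)+\gamma_je^{C_2q}\one_{\{|x|\le R_1\}}
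\end{equation}
whenever $j$ is large, $1\le q\le c_1p_j$ and $h_j\omega(x)\le1$. Indeed, $V_q$ then varies by a bounded factor over one step. For $|x|>R_1$, inequality \eqref{taylor} and (H2)ii) bound $P_jV_q(x)/V_q(x)-1$ by
\[
\gamma_jq|x|^{2\nu-2}\Big(-c_0\nu+\frac{Cq}{p_j}\Big)\int K(z)f(x-h_jz)\,dz.
\]
We take $c_1$ small and use the lower bound on $f$. For $|x|\le R_1$, \eqref{drift} follows directly from \eqref{taylor}.

\emph{Step 1: for each $\varepsilon>0$, $\PP[\max_{j\le n}\omega(\theta_j)\ge\varepsilon\log n]$ decays faster than any power of $n$.} Define $r$ by $(2r)^\nu=\varepsilon\log n$, and set $j_0=\lceil(\log n)^{2/a}\rceil$.

The steps are bounded, and a move at time $j$ requires $|X_j-\theta_{j-1}|\le h_j$. To reach $\{|x|\ge r\}$ by time $j_0$, the chain thus needs at least $cr$ observations outside $B(0,r/3)$. This has probability at most $(Cj_0e^{-cr^\nu})^{cr}$.

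If this does not happen and the chain later reaches $\{|x|\ge2r\}$, it does so from a time $j\in(j_0,n]$ with $r\le|\theta_j|\le3r/2$, without returning to $B(0,r)$. During such a crossing, $V_q$ is a supermartingale for $q=c_1\inf_{i>j_0}p_i$, by \eqref{drift}. The total probability is at most $n\exp(-cqr^\nu)$. As $q\to\infty$ and $r^\nu$ is proportional to $\log n$, both bounds decay faster than any power of $n$.

\emph{Step 2: a moving barrier.} Let $k=k_H(n)$, $j_1=\lceil n/2\rceil$ and $q=c_1\min_{j_1\le j\le n}p_j$. By (H3), $q\ge cp_n$. For $R\ge1$ and $j_1\le j\le n$, set
\[
y_j=\frac1{C_1}\log\Big(e^{C_1R^\nu}+\frac12\sum_{j<i\le k}\gamma_i\Big),\qquad Z_j=e^{q(\omega(\theta_j)-y_j)}.
\]
Then $y_j=R^\nu$ for $j\ge k$, $y_{j_1}\sim(b/C_1)\log n$, and $y_{j-1}-y_j\le\gamma_je^{-C_1y_{j-1}}$. Let $\tau$ be the first $j\ge j_1$ with $Z_j\ge1$. The event in the proposition implies $\tau\le n$. On $\{\tau\ge j\}$, with $j_1<j\le n$, \eqref{drift} gives
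\[
\EE[Z_j\mid X_1,\ldots,X_{j-1}]\le Z_{j-1}+\gamma_je^{q(C_2-y_j)}.
\]
Once $q\ge2C_1$, comparison with an integral shows that
\[
\sum_{j_1<j\le n}\gamma_je^{q(C_2-y_j)}\le e^{q(C_2-R^\nu)}\big(C_R+2e^{p_nH}\big).
\]
By Step 1, $Z_{j_1}\le n^{-cq}$ outside an event whose probability decays faster than any power of $n$. Since $p_n=O(\log n)$, optional stopping gives $\PP[\tau\le n]\le e^{-\beta p_n}$ for $R$ large enough. $\square$

\subsection{Proof of Proposition \ref{loc}}

Choose $t<f(m)$ such that the component $\cC$ of $m$ in $\{f>t\}$ contains no other mode. Take $r$ so small that $B(m,4r)\subset\cC$ and $\langle x-m,\nabla f(x)\rangle\le-c|x-m|^2$ on this ball. Set $U_q(x)=e^{q|x-m|^2}$. By \eqref{taylor}, there is $c_1=c_1(r)>0$ such that, for $j$ large and $1\le q\le c_1p_j$,
\begin{equation}\label{well}
P_jU_q\le U_q+C\gamma_jqe^{qr^2}\one_{B(m,r)}\qquad\mbox{on }B(m,3r).
\end{equation}

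Part 1 is a classical trapping property of stochastic approximation (compare Bena\"\i m (1999)). By \eqref{well}, an excursion which leaves $B(m,r)$ at time $j$ exits $B(m,3r)$ with probability at most $\exp(-c\inf_{i>j}p_i)$. When $D=0$, these bounds are summable. With \eqref{reach}, it follows that the chain eventually stays in $B(m,3r)$ with positive probability.

Let $r'<r$. By \eqref{taylor}, the drift of $|\theta_j-m|^2$ is at most $-c\gamma_j$ on $B(m,3r)\setminus B(m,r')$. As $\sum_j\gamma_j=\infty$, a trajectory which stays in $B(m,3r)$ almost surely visits $B(m,r')$ infinitely often. By the bound on excursions for the radius $r'$, it then eventually stays in $B(m,3r')$. Hence it converges to $m$.

For Part 2, take $r_m=r$ and $0<H<\min(D,4c_1r^2)$. Let $n=n(k)$ be the least integer with $k_H(n)\ge k$. Then $p_j\sim p_n$ on $[k,n]$ and $\sum_{k<j\le n}\gamma_j\le2e^{p_nH}$. Apply \eqref{well} with $q=c_1p_n/2$. The probability of leaving $B(m,3r)$ by time $n$ is at most
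\[
e^{-8qr^2}\big(1+Cqe^{p_nH}\big),
\]
which tends to $0$. Let $g$ be the flattening of $\cC$ with $4\eta<H$. By \eqref{sub}, Proposition \ref{equi} applies to the $g$-chain coupled with $(\theta_j)$ from time $k$. Since $\Pi_n^g-\cN_n^m\to0$ in total variation, the result follows. $\square$

\section*{References}
{\small
\begin{description}
\item Azizian, W., Iutzeler, F., Malick, J. and Mertikopoulos, P. (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. \emph{Proc. ICML}.
\item Bena\"\i m, M. (1999). Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math. 1709, 1--68.
\item Bovier, A., Eckhoff, M., Gayrard, V. and Klein, M. (2004). Metastability in reversible diffusion processes I. \emph{J. Eur. Math. Soc.} 6, 399--424.
\item Chazal, F., Guibas, L., Oudot, S. and Skraba, P. (2013). Persistence-based clustering in Riemannian manifolds. \emph{J. ACM} 60.
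\item Chiang, T.-S., Hwang, C.-R. and Sheu, S.-J. (1987). Diffusion for global optimization in $\R^n$. \emph{SIAM J. Control Optim.} 25, 737--753.
\item Connors, D. P. and Kumar, P. R. (1989). Simulated annealing type Markov chains and their order balance equations. \emph{SIAM J. Control Optim.} 27, 1440--1461.
\item Debussche, A. and Faou, E. (2012). Weak backward error analysis for SDEs. \emph{SIAM J. Numer. Anal.} 50, 1735--1752.
\item Devroye, L. (1979). Recursive estimation of the mode of a multivariate density. \emph{Canad. J. Statist.} 7, 159--167.
\item Gelfand, S. B. and Mitter, S. K. (1991). Recursive stochastic algorithms for global optimization in $\R^d$. \emph{SIAM J. Control Optim.} 29, 999--1018.
\item Gilbarg, D. and Trudinger, N. S. (2001). \emph{Elliptic Partial Differential Equations of Second Order}. Springer.
\item Hajek, B. (1988). Cooling schedules for optimal annealing. \emph{Math. Oper. Res.} 13, 311--329.
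\item Holley, R., Kusuoka, S. and Stroock, D. (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. \emph{J. Funct. Anal.} 83, 333--347.
\item Holley, R. and Stroock, D. (1988). Simulated annealing via Sobolev inequalities. \emph{Comm. Math. Phys.} 115, 553--569.
\item Kamanchi, C., Diddigi, R. B., Prabuchandran, K. J. and Bhatnagar, S. (2019). An online sample based method for mode estimation using ODE analysis of stochastic approximation algorithms. arXiv:1902.03806.
\item Kushner, H. J. (1987). Asymptotic global behavior for stochastic approximation and diffusions with slowly decreasing noise effects. \emph{SIAM J. Appl. Math.} 47, 169--185.
\item Maryak, J. L. and Chin, D. C. (2008). Global random optimization by simultaneous perturbation stochastic approximation. \emph{IEEE Trans. Automat. Control} 53, 780--783.
\item Miclo, L. (1995). Une \'etude des algorithmes de recuit simul\'e sous-admissibles. \emph{Ann. Fac. Sci. Toulouse Math.} 4, 819--877.
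\item Mokkadem, A., Pelletier, M. and Thiam, B. (2006). Large and moderate deviations principles for recursive kernel estimators of a multivariate density and its partial derivatives. arXiv:math/0601429.
\item Mokkadem, A., Pelletier, M. and Thiam, B. (2011). Joint behaviour of semirecursive kernel estimators of the location and of the size of the mode of a probability density function. \emph{J. Probab. Stat.}, Article 564297.
\item Mori, T., Ziyin, L., Liu, K. and Ueda, M. (2022). Power-law escape rate of SGD. \emph{Proc. ICML}.
\item Pelletier, M. (1998). Weak convergence rates for stochastic approximation with application to multiple targets and simulated annealing. \emph{Ann. Appl. Probab.} 8, 10--44.
\item \emph{SDE approximation of zeroth-order stochastic gradient descent: finite-time error bound and long-time agreement} (2026). Preprint, arXiv:2612.19924.
\item Tsybakov, A. B. (1990). Recursive estimation of the mode of a multivariate distribution. \emph{Problems Inform. Transmission} 26, 31--37.
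\end{description}
}

\end{document}
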